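# THE SHARP LOGARITHMIC EXPONENT FOR PARAMETRIC SEQUENTIAL OPTIMALITY CONDITIONS BETWEEN HILBERT AND BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how regularly the terms of a sequential optimality condition can depend on the scalarization function. The spaces are $\theta$-curved in the sense of Pisier, which includes all Banach spaces for $\theta=0$ and Hilbert spaces for $\theta=1$. Assume a reflexive decision space, locally Lipschitz convex data and a continuous branch of solutions. Let the scalarization depend on finitely many parameters, through a linear part with Lipschitz weights and a continuous jointly convex part that is uniformly semiconcave in the parameters. Then the points and multipliers can be chosen with modulus of continuity $t|\log t|^\beta$ for every $\beta>(1-\theta)/2$. For each $\theta<1$, an example with two parameters excludes every $\beta<(1-\theta)/2$. For each $\theta<1$, Lipschitz dependence can fail even for the linear scalarization of three linear criteria under Slater's condition.

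2020 *Mathematics Subject Classification.* Primary: 90C25, 90C29; Secondary: 46B70, 47H05, 90C31.

*Key words and phrases.* sequential optimality conditions, scalarization, selections of subdifferentials, interpolation spaces.

## 1. Introduction

A vector optimization problem is usually solved through a whole family of scalar problems. For

$$(P_v)\qquad v\text{-}\min_{x\in M,\ G(x)\in -C}F(x)$$

these have the form

$$(P_s)\qquad \inf_{x\in M,\ G(x)\in -C}s(F(x)).$$

Boţ, Grad and Wanka [4] characterized the solutions of $(P_s)$ without a constraint qualification, in the tradition of Thibault [17]. Their conditions involve sequences along which stationarity holds in the limit, while $y_n^*\in\partial s(y_n)$ and $\langle z_n^*,z_n\rangle=0$ hold exactly. The decision space is reflexive, an assumption whose role is illustrated in [3, Example 3.6]. The image spaces of $F$ and $G$ are arbitrary Banach spaces.

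These sequences are obtained separately for each scalarization. We ask how far the result can be improved by choosing them coherently when $s=s_\tau$ depends on a parameter $\tau\in[0,1]^d$. In Hilbert spaces, Minty's parametrization [12] gives Lipschitz choices. For Banach spaces, the closest work known to us is that of Veselý [18] and De Bernardi [6] on parametric variational principles and connectedness properties of subdifferentials. Their results are topological and use additional assumptions where the dual variable is concerned.

We answer the question on Pisier's scale of $\theta$-curved spaces. Under the hypotheses of subsection 3.3, the modulus $t|\log t|^\beta$ is attainable whenever $\beta>(1-\theta)/2$. This gives every $\beta>|1/p-1/2|$ for $L_p$ spaces, $1<p<\infty$. For each $\theta<1$ the threshold $(1-\theta)/2$ is optimal in the class of $\theta$-curved spaces. In particular, a logarithmic loss occurs in uniformly convex spaces. The sharp examples use nonlinear scalarizations. For linear scalarization we prove that Lipschitz choices may fail to exist.

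Several ideas are borrowed. The use of reversible Markov chains to construct Lipschitz maps goes back to Ball [1]. Estimating differences of transition probabilities by entropy is the method of [2], and a related argument for electrical flows appears in [9]. Our example is inspired by the Sobolev space obstructions of Kislyakov [11] and of Naor and Schechtman [13]; see [8] for recent developments.

Section 2 fixes the terminology. Section 3 proves a selection theorem for subdifferentials and applies it to $(P_s)$. Section 4 contains the lower bounds.

## 2. Preliminaries

All spaces are real, and products carry the $\ell_2$-sum norm. We write $T=[0,1]^d$ and $|\cdot|$ for the Euclidean norm. The indicator function of a set $M$ is $\delta_M$, and the dual cone of $K$ is $K^+$.

**Definition 2.1.** Let $\beta\ge0$. A map $p$ from a subset of $T$ into a Banach space is *$\beta$-regular* if, for some constant $c$,

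$$\|p(\tau)-p(\tau')\|\le c\,t(1+|\log t|)^\beta\quad\text{whenever } t=|\tau-\tau'|>0.$$

For a finite real matrix $S$, let $|S|$ be the matrix of the absolute values of its entries, and let $\|S\|$ be its Euclidean operator norm.

**Definition 2.2.** (see [14]) Let $0\le\theta\le1$. A Banach space $E$ is *$\theta$-curved* if, for some constant $c$ and all $S$,

$$\|S:\ell_2(E)\to\ell_2(E)\|\le c\,\|S\|^\theta\,\big\||S|\big\|^{1-\theta}.$$

The same inequality then holds for weighted $\ell_2$ spaces. The property passes with the same constant to subspaces, duals and $\ell_2$-sums. Every Banach space is $0$-curved, and Hilbert spaces are $\theta$-curved for all $\theta$. By interpolation, $L_p$ is $\theta$-curved with $(1-\theta)/2=|1/p-1/2|$. If $\theta>0$, a $\theta$-curved space is superreflexive [14], so it has an equivalent uniformly convex norm.

For a Banach space $E$ put $W=E\times E^*$. For $w=(e,e^*)\in W$ let

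$$q(w)=\langle e^*,e\rangle,\qquad \varrho(w)=\tfrac12\|w\|^2+q(w)\ge0.$$

Expanding $q(u-u')$ gives

$$q(u-u')\le\varrho(u)+\varrho(u').\tag{1}$$

Let $f$ be proper, convex and lower semicontinuous on $E$. Its *gap* is $\gamma_f(w)=f(e)+f^*(e^*)-q(w)\ge0$. The gap vanishes exactly on the graph $\Gamma$ of $\partial f$, which is maximal monotone [15]. The Young–Fenchel inequality and the Brøndsted–Rockafellar theorem [5] give, respectively,

$$q(w-w')\ge-\gamma_f(w)-\gamma_f(w'),\qquad \operatorname{dist}(w,\Gamma)\le\sqrt{2\gamma_f(w)}.\tag{2}$$

The next lemma is a continuous version of the quasidensity of subdifferentials (see [16]).

**Lemma 2.3.** *For $0<\eta\le1$ there is a continuous map $R:W\to W$ such that $\gamma_f(Rw)+\varrho(Rw-w)\le\eta$ for all $w$. It is bounded on bounded sets, uniformly in $\eta$.*

*Proof.* Let $w=(a,a^*)$ and $g(e)=\frac12\|e-a\|^2-\langle a^*,e\rangle$. For $p=(e,e^*)$,

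$$\gamma_f(p)+\varrho(p-w)=f(e)+g(e)+f^*(e^*)+g^*(-e^*).$$

This is convex in $p$, and its infimum is zero by Fenchel duality. A point $p$ giving a value below $\eta$ at $w$ also does so near $w$. A partition of unity on $W$ therefore yields $R$. Boundedness follows because $f$ and $f^*$ have continuous affine minorants, while $g$ and $g^*$ grow quadratically. □

## 3. Regular Sequential Optimality Conditions for Convex Composed Problems

Put $\alpha=(1-\theta)/2$. In subsections 3.1 and 3.2 the space $E$, and hence $W$, is $\theta$-curved. The constants in $\lesssim$ depend only on $d$, $\theta$ and the constant in Definition 2.2.

### 3.1. Two Estimates for Markov Chains

Let $\delta'<\delta$ be negative integer powers of $2$, and let $V=T\cap\delta'\mathbb Z^d$. Write $\ell(v)$ for the point of $\delta\mathbb Z^d$ obtained by rounding each coordinate of $v$ down.

Let $\omega$ be a symmetric, strictly positive probability vector on the pairs of distinct points of $V$, with marginal $\pi$. For a map $g$ on $V$ set $\|g\|_\pi^2=\sum_v\pi(v)\|g(v)\|^2$ and

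$$D(g)=\sum_{v\ne v'}\omega(v,v')\frac{\|g(v)-g(v')\|}{|v-v'|},\qquad Ag(v)=\sum_{v'\ne v}\frac{\omega(v,v')}{\pi(v)}\,\frac{g(v)-g(v')}{|v-v'|^2}.$$

The operator $A$ is self-adjoint on $L_2(\pi)$, with spectrum in $[0,2/\delta'^2]$. Put $r_0=0$ and $r_h=4^{h-1}\delta'^2$ for $1\le h\le m$, where $r_m=\delta^2$. Define

$$\kappa_h=\frac1{r_{h+1}-r_h},\qquad J_h=(I+r_hA)^{-1}=\int_0^\infty e^{-t}e^{-tr_hA}\,dt.$$

The matrices $e^{-rA}$ and $J_h$ are stochastic and preserve $\pi$. Applying $I-e^{-rA}\le rA$ to the coordinate functions gives

$$\sum_{v,v'}\pi(v)e^{-rA}(v,v')|v-v'|^2\le r,\qquad \sum_{v,v'}\pi(v)J_m(v,v')|v-v'|^2\le\delta^2.\tag{3}$$

**Lemma 3.1.** *a) If $w:V\to W$ satisfies $\|w(v)-w(v')\|\le N|\ell(v)-\ell(v')|$, then $D(J_mw)\lesssim N$.*

*b) For all $u_0,\dots,u_{m-1}:V\to W$,*

$$D\Big(\sum_{h<m}J_hu_h\Big)\lesssim|\log\delta'|^{\alpha}\Big(\sum_{h<m}\kappa_h\|u_h\|_\pi^2\Big)^{1/2}.$$

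*Proof.* For a partition $(V_i)$ of $V$ put $\varphi_r(v,i)=(e^{-rA}1_{V_i})(v)$ and

$$H(r)=-\sum_{v,i}\pi(v)\varphi_r(v,i)\log\varphi_r(v,i).$$

Then $H(0)=0$. If $\Delta$ denotes the value at $v$ minus the value at $v'$, differentiation gives

$$2H'(r)=\sum_{v\ne v'}\frac{\omega(v,v')}{|v-v'|^2}\sum_i\Delta\varphi_r\,\Delta\log\varphi_r\ge0.$$

We have $(a-a')_+^2\le a(a-a')(\log a-\log a')$ for $a,a'>0$. Hence, for any $b(v,i)\ge0$, the Cauchy–Schwarz inequality yields

$$\sum_{v\ne v'}\frac{\omega(v,v')}{|v-v'|}\sum_i(\Delta\varphi_r)_+\,b(v,i)\le\Big(2H'(r)\sum_{v,i}\pi(v)\varphi_r(v,i)b(v,i)^2\Big)^{1/2}.\tag{4}$$

a) Use the partition $V_i=\ell^{-1}(i)$, and let $w_i$ be the value of $w$ on $V_i$. Then

$$\Delta(e^{-rA}w)=\sum_i(\Delta\varphi_r)_+(w_i-w(v))-\sum_i(\Delta\varphi_r)_-(w_i-w(v'))+\Delta w\sum_i(\Delta\varphi_r)_+.$$

The last sum is at most $1$, and $\|\Delta w\|\lesssim N(|v-v'|+\delta)$. Apply (4) with $b(v,i)=\delta+|i-v|$, using (3) and the symmetry of $\omega$. This gives

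$$D(e^{-rA}w)\lesssim N+N\big(H'(r)(\delta^2+r)\big)^{1/2}.$$

Gibbs' inequality, with comparison weights $\exp(-|i-v|^2/\delta^2)$, and (3) show that $H(r)\lesssim1+r/\delta^2$. By Cauchy–Schwarz and integration by parts,

$$D(J_mw)\lesssim N+N\Big(\int_0^\infty e^{-r/\delta^2}H'(r)\,dr\Big)^{1/2}\lesssim N.$$

b) Consider the scalar operator

$$Sg(v,v')=\frac1{|v-v'|}\,\Delta\Big(\sum_{h<m}\kappa_h^{-1/2}J_hg_h\Big),\qquad g=(g_h)\in L_2(\pi)^m.$$

By the spectral theorem, its squared norm as a map into $L_2(\omega)$ is at most

$$2\sup_{0\le a\le2/\delta'^2}\ \sum_{h<m}\frac{a(r_{h+1}-r_h)}{(1+r_ha)^2}\lesssim1.$$

Now use the partition into singletons, for which $\int_0^\infty H'\le\log|V|$. By (4), for $g\ge0$,

$$\big\||S|g\big\|_{L_1(\omega)}\lesssim\|g_0\|_\pi+\sum_{h\ge1}c_h\|g_h\|_\pi,\qquad c_h=r_h^{-1/2}\int_0^\infty e^{-r/r_h}H'(r)^{1/2}\,dr.$$

Cauchy–Schwarz gives

$$c_h^2\lesssim\int_0^\infty (r/r_h)^{1/2}e^{-r/r_h}H'(r)\,dr.$$

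The $r_h$ grow geometrically, so $\sum_hc_h^2\lesssim\log|V|$. Thus the norm $a_0$ of $|S|:L_2(\pi)^m\to L_1(\omega)$ satisfies $a_0\lesssim|\log\delta'|^{1/2}$.

A change of density turns this into an $L_2$ estimate. Let $g^\circ=|S|^*1$, so that $\|g^\circ\|=a_0$, and put $\rho=1+a_0^{-2}|S|g^\circ$. Then $\int\rho\,d\omega=2$. Since

$$(|S|g)^2\le(|S|g^\circ)\,|S|(g^2/g^\circ),$$

the operator $|S|$ has norm at most $a_0$ as a map into $L_2(\omega/\rho)$. The norm of $S$ into this space is $\lesssim1$, because $\rho\ge1$. By Definition 2.2, its $W$-valued extension has norm $\lesssim a_0^{1-\theta}$. Finally, the inclusion of $L_2(\omega/\rho)$ in $L_1(\omega)$ has norm at most $\sqrt2$. Taking $g_h=\kappa_h^{1/2}u_h$ proves b). □

### 3.2. Selections of Subdifferentials

Let $f_\tau$, $\tau\in T$, be proper, convex and lower semicontinuous functions on $E$, with subdifferential graphs $\Gamma_\tau$. Assume that, for some $\Lambda\ge0$,

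$$q(w-w')\ge-\Lambda|\tau-\tau'|^2\qquad(w\in\Gamma_\tau,\ w'\in\Gamma_{\tau'}).\tag{5}$$

A constant family satisfies this with $\Lambda=0$. Call $p:T\cap\delta\mathbb Z^d\to W$ a *$(\delta,L,N)$-selection* if, for all grid points $v,v'$,

$$p(v)\in\Gamma_v,\qquad q(p(v)-p(v'))\le L^2|v-v'|^2,\qquad\|p(v)-p(v')\|\le N|v-v'|.$$

We keep two constants so that the logarithmic factors do not multiply under iteration.

**Lemma 3.2.** *There is a constant $1\le c\lesssim1$ with the following property. Let $p$ be a $(\delta,L,N)$-selection with $\sqrt\Lambda<L\le N$, and let $\delta'<\delta$. Put $N_1=N+L|\log\delta'|^\alpha$. Then there is a $(\delta',cL,cN_1)$-selection $p'$ such that $\|p'(v)-p(\ell(v))\|\le cN\delta$ for all $v\in V$.*

*Proof.* We first obtain the required estimates on average for a given $\omega$.

Let $R_v$ be the map of Lemma 2.3 for $f_v$, and put $w=p\circ\ell$. Set

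$$A_h=AJ_h,\qquad B_h=J_h^{-1}J_{h+1}=\frac{r_h}{r_{h+1}}I+\Big(1-\frac{r_h}{r_{h+1}}\Big)J_{h+1}.$$

Then $B_h=\kappa_h(\kappa_hI+A_h)^{-1}$ and $A_{h+1}=A_hB_h$. Define, by descending induction,

$$g_m=w,\qquad g_h(v)=R_v\big((B_hg_{h+1})(v)\big),\qquad u_h=g_h-B_hg_{h+1}.$$

These maps depend continuously on $\omega$, and

$$g_0=J_mw+\sum_{h<m}J_hu_h.\tag{6}$$

Since each $B_h$ is stochastic, they are bounded independently of $\omega$ and $\eta$. Below, $o(1)$ refers to $\eta\to0$ and is uniform in $\omega$.

For a self-adjoint operator $B$ on $L_2(\pi)$ and $g=(e,e^*):V\to W$, write

$$Q_B(g)=\sum_v\pi(v)\langle e^*(v),(Be)(v)\rangle.$$

Diagonalizing $A$ and completing the square in each eigenspace gives

$$Q_{A_h}(g_h)+\kappa_hQ_I(g_h-g_{h+1})=Q_{A_{h+1}}(g_{h+1})+Q_{A_h}(u_h)+\kappa_hQ_I(u_h).\tag{7}$$

We have $A_0=A$ and $A_h=(I-J_h)/r_h$ for $h\ge1$. Thus $A_h$ has zero row sums, nonpositive off-diagonal entries and diagonal entries at most $\delta'^{-2}$. Consequently,

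$$Q_{A_h}(g)=\tfrac12\sum_{v\ne v'}\pi(v)|A_h(v,v')|\,q(\Delta g).$$

The terms of (7) can now be estimated.

- By (1) and the choice of $R_v$, we have $Q_{A_h}(u_h)\le o(1)$ and $Q_I(u_h)\le\eta-\frac12\|u_h\|_\pi^2$.
- For $h<m$, the point $g_h(v)$ is within $\sqrt{2\eta}$ of $\Gamma_v$. By (5), $Q_I(g_h-g_{h+1})\ge-o(1)$ for $h<m-1$, and $Q_I(g_{m-1}-w)\ge-\Lambda d\delta^2-o(1)$. Also $\kappa_{m-1}=4/(3\delta^2)$.
- For the same reason, $Q_A(g_0)\ge-\Lambda/2-o(1)$.
- By (3) and the assumption on $p$, we have $Q_{A_m}(w)\lesssim L^2$.

Summing (7), we obtain for small $\eta$

$$Q_A(g_0)\lesssim L^2,\qquad\sum_{h<m}\kappa_h\|u_h\|_\pi^2\lesssim L^2.$$

Lemma 3.1 and (6) give $D(g_0)\lesssim N_1$. From (3), (6) and $\sum_h\kappa_h^{-1}=\delta^2$ we also get $\|g_0-w\|_\pi\lesssim N\delta$. Therefore the symmetric function

$$\Phi_\omega(v,v')=\frac{q(\Delta g_0)}{L^2|v-v'|^2}+\frac{\|\Delta g_0\|}{N_1|v-v'|}+\frac{\|g_0(v)-w(v)\|+\|g_0(v')-w(v')\|}{N\delta}$$

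has $\omega$-mean $\lesssim1$. Its first term is at least $-2$ for small $\eta$.

It remains to choose $\omega$. Let $n$ be the number of pairs. For a symmetric probability vector $\nu$ on the pairs, let $\omega(\nu)$ be the average of $\nu$ and the uniform vector. Since $\Phi_{\omega(\nu)}\ge-2$, its $\nu$-mean is also $\lesssim1$. By Brouwer's theorem, some $\nu$ is proportional to $\exp(n\Phi_{\omega(\nu)})$. The entropy of this $\nu$ is at most $\log n$, so

$$\max\Phi_{\omega(\nu)}\le\int\Phi_{\omega(\nu)}\,d\nu+\frac{\log n}{n}\lesssim1.$$

For this weight, replace each $g_0(v)$ by a point of $\Gamma_v$ within distance $2\sqrt\eta$. If $\eta$ is small enough, the resulting map is the required $p'$. □

**Theorem 3.3.** *Let $E$ be $\theta$-curved, assume (5), and let $\beta>(1-\theta)/2$. Suppose that $w:T\to W$ is continuous and $\operatorname{dist}(w(\tau),\Gamma_\tau)<\varepsilon$ for all $\tau$. Then there is a $\beta$-regular map $p:T\to W$ with $p(\tau)\in\Gamma_\tau$ and $\|p(\tau)-w(\tau)\|\lesssim\varepsilon$ for all $\tau$.*

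*Proof.* Choose $\delta_0=2^{-k_0}$, $k_0\ge1$, so small that $L_0=4\varepsilon/\delta_0>\sqrt\Lambda$ and $w$ varies by at most $\varepsilon$ over distances up to $\sqrt d\,\delta_0$. Points of $\Gamma_v$ within $\varepsilon$ of $w(v)$ form a $(\delta_0,L_0,L_0)$-selection $p_0$.

Fix an integer $b\ge2$, and put $k_n=b^nk_0$ and $\delta_n=2^{-k_n}$. Lemma 3.2 produces $(\delta_n,c^nL_0,N_n)$-selections $p_n$ with $N_0=L_0$ and

$$N_n\le c^nL_0(1+nk_n^\alpha)\le(2c)^nL_0k_n^\alpha.$$

Extend $p_n$ to $T$ by rounding down. Then $\|p_{n+1}-p_n\|_\infty\le cN_n\delta_n$. For $n\ge1$ we have $k_n-k_0\ge k_n/2\ge2^{n-1}$, whence $\sum_nN_n\delta_n\lesssim\varepsilon$. Thus $p_n$ converges uniformly to a map $p$ with $\|p-w\|_\infty\lesssim\varepsilon$.

By (5), $q(p(\tau)-w')\ge0$ for all $w'\in\Gamma_\tau$. Maximal monotonicity gives $p(\tau)\in\Gamma_\tau$.

If $\delta_n\le t=|\tau-\tau'|<\delta_{n-1}$, then

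$$\|p(\tau)-p(\tau')\|\lesssim N_nt+\sum_{j\ge n}N_j\delta_j=O\big((2c)^nk_n^\alpha\,t\big).$$

Here $k_n\le b\log_2(1/t)$ and $(2c)^n\le k_n^{\log(2c)/\log b}$. It suffices to choose $b$ with $\alpha+\log(2c)/\log b\le\beta$. □

**Remark 1.** If $E$ is a Hilbert space, one can take $\beta=0$. Approximate $w$ uniformly by a Lipschitz map $(a,a^*)$, and let $p(\tau)=(e,e^*)\in\Gamma_\tau$ solve $e+e^*=a(\tau)+a^*(\tau)$, as in [12]. Then $p$ is Lipschitz by (5).

### 3.3. Sequential Optimality Conditions

Let $X,Y,Z$ be Banach spaces, with $X$ reflexive. Let $M\subseteq X$ be closed and convex, and let $K\subseteq Y$ and $C\subseteq Z$ be closed convex cones. Assume that $F:X\to Y$ is $K$-convex, that $G:X\to Z$ is $C$-convex, and that both are locally Lipschitz.

Let $s:Y\to\mathbb R$ be continuous, convex and $K$-increasing. An *$\varepsilon$-certificate* for a feasible point $a$ of $(P_s)$ is a tuple

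$$(x,y,z,y^*,z^*)\in M\times Y\times(-C)\times K^+\times C^+$$

satisfying

$$\left\{\begin{array}{l}
y^*\in\partial s(y),\qquad\langle z^*,z\rangle=0,\\[2pt]
\operatorname{dist}\big(0,\partial(y^*F+z^*G+\delta_M)(x)\big)\le\varepsilon,\\[2pt]
\|x-a\|,\ \|y-F(a)\|,\ \|z-G(a)\|,\ |\langle z^*,G(a)\rangle|,\ |\langle z^*,G(x)\rangle|\le\varepsilon.
\end{array}\right.\tag{8}$$

By [4, Theorem 3.4], $a$ is optimal if and only if it has an $\varepsilon$-certificate for every $\varepsilon>0$. The other terms appearing in that theorem tend to zero automatically, since $s$ is locally Lipschitz.

We consider $K$-increasing scalarizations of the form

$$s_\tau(y)=\langle\lambda(\tau),y\rangle+f(\tau,y),\qquad\tau\in T.\tag{9}$$

Here $\lambda:T\to Y^*$ is Lipschitz, $f:\mathbb R^d\times Y\to\mathbb R$ is continuous and convex, and $f(\cdot,y)-\Lambda|\cdot|^2$ is concave for every $y$, with a fixed $\Lambda$. Linear scalarization is the case $f=0$.

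**Theorem 3.4.** *In this setting, let $X,Y,Z$ be $\theta$-curved. Let $a:T\to X$ be continuous, with $a(\tau)$ optimal for $(P_{s_\tau})$. For every $\beta>(1-\theta)/2$ and $\varepsilon>0$, there is a $\beta$-regular map assigning to each $\tau$ an $\varepsilon$-certificate for $a(\tau)$.*

*Proof.* Write $f_\tau=f(\tau,\cdot)$. By the Hahn–Banach theorem, each $\hat y^*\in\partial f_\tau(y)$ extends to a subgradient $(\zeta,\hat y^*)$ of $f$ at $(\tau,y)$. The function $f(\cdot,y)$ is convex and semiconcave, so $\zeta$ is its gradient and

$$f(\tau',y)\le f(\tau,y)+\langle\zeta,\tau'-\tau\rangle+\Lambda|\tau'-\tau|^2.$$

Combining this with the subgradient inequality gives

$$\gamma_{f_{\tau'}}(y,\hat y^*)\le\Lambda|\tau-\tau'|^2.\tag{10}$$

By (2), the family $(f_\tau)$ satisfies (5).

Consider the closed convex set

$$\Omega=\{(x,u,v):x\in M,\ u-F(x)\in K,\ v-G(x)\in C\}$$

and its points $e(\tau)=(a(\tau),F(a(\tau)),0)$. Fix a small $\rho>0$. Take a certificate at $\tau_0$, with a small residual $x^*\in\partial(y^*F+z^*G+\delta_M)(x)$. The gap of $\delta_\Omega$ at $\big(e(\tau_0),(x^*,-y^*,-z^*)\big)$ equals

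$$\langle x^*,x-a(\tau_0)\rangle+\langle y^*,F(a(\tau_0))-F(x)\rangle-\langle z^*,G(x)\rangle.$$

Put $\hat y^*=y^*-\lambda(\tau_0)$. If the certificate is accurate enough, then by continuity and (10) all $\tau$ near $\tau_0$ satisfy

$$\|x^*\|<\rho,\qquad\|y^*-\lambda(\tau)-\hat y^*\|<\rho,$$

$$\gamma_{\delta_\Omega}\big(e(\tau),(x^*,-y^*,-z^*)\big)<\rho^2,\qquad\gamma_{f_\tau}(F(a(\tau)),\hat y^*)<\rho^2.$$

These conditions are convex in the dual variables. A partition of unity gives continuous maps $x_0^*,y_0^*,\hat y_0^*,z_0^*$ satisfying them throughout $T$.

Multiply the norm of $Z$ by $B=1+\max\|z_0^*\|$. This does not change the constant in Definition 2.2. By (2), Theorem 3.3 applies both to $\delta_\Omega$ and to $(f_\tau)$. It gives $\beta$-regular maps with

$$(x^*,-u^*,-z^*)\in\partial\delta_\Omega(x,u,v),\qquad\hat y^*\in\partial f_\tau(y).$$

Put $y^*=\lambda+\hat y^*$ and $z=G(x)-v$. In the original norms, and with constants independent of $\rho$,

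$$\|x-a\|+\|y-F(a)\|+\|x^*\|+\|y^*-u^*\|=O(\rho),\qquad\|v\|=O(\rho/B),\qquad\|z^*\|=O(B).$$

Locally Lipschitz maps are Lipschitz near compact sets. Hence, for small $\rho$, the map $z$ is $\beta$-regular, $\|z-G(a)\|=O(\rho)$ and $\|y^*\|=O(1)$. Also $y^*\in\partial s_\tau(y)\subseteq K^+$.

The normal cone relation for $\Omega$ gives $u^*\in K^+$, $z^*\in C^+$, $z\in-C$, $\langle z^*,z\rangle=0$ and

$$x^*\in\partial(u^*F+z^*G+\delta_M)(x).$$

Thus $\langle z^*,G(x)\rangle=\langle z^*,v\rangle=O(\rho)$. Testing the last inclusion at $a$ shows that $0\ge\langle z^*,G(a)\rangle\ge-O(\rho)$.

Finally, $(y^*-u^*)F$ is $O(\rho)$-Lipschitz near $x$. So $x$ is a local minimizer of $y^*F+z^*G+\delta_M+O(\rho)\|\cdot-x\|$. The sum rule gives a residual of size $O(\rho)$, and (8) follows for small $\rho$. □

**Corollary 1.** *Under the remaining hypotheses of Theorem 3.4, every $\beta>1/2$ is attainable for reflexive $X$ and arbitrary Banach spaces $Y,Z$. If each of $X,Y,Z$ is isomorphic to a Hilbert space or to a closed subspace of an $L_p$ space, $1<p<\infty$, then every $\beta>|1/p-1/2|$ is attainable.*

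## 4. Lower Bounds in Vector Optimization

Both lower bounds come from one construction.

**Theorem 4.1.** *Let $0\le\theta<1$. There are a separable reflexive $\theta$-curved space $E$ and a continuous convex function $f:\mathbb R^2\times E\to\mathbb R$ with the following properties.*

*a) $f(\tau,0)=\frac12|\tau|^2$, and $f(\cdot,\xi)-|\cdot|^2$ is concave for every $\xi\in E$.*

*b) Let $B\subseteq[0,1]^2$ be compact with positive area, and let $0\le\beta<(1-\theta)/2$. No $\beta$-regular map $(\xi,\xi^*):B\to E\times E^*$ satisfies $\xi^*(\tau)\in\partial f(\tau,\cdot)(\xi(\tau))$ for all $\tau\in B$.*

*Proof.* The constants in $\lesssim$ are now independent of the indices $n,j,Q$ below.

*Step 1: the space.* Let $\mathcal D_j$ be the set of dyadic subsquares of $[0,1]^2$ with side $2^{-j}$. Let $A_Q$ be the homothety with positive ratio taking $Q$ onto $[0,1]^2$. For $\eta\in[0,1]^2$ put

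$$\phi(\eta)=\big(1,\ 1_{[0,\eta_1]},\ 1_{[0,\eta_1]\times[0,\eta_2]}\big)\in\mathcal H=\mathbb R\oplus L_2[0,1]\oplus L_2([0,1]^2).$$

For $n\ge1$ write $k=2^n$. The $n$-th block uses the levels $k<j\le2k$. Its index set $I_n$ consists of the pairs $i=(\eta,\nu)$, where $\eta$ is the centre of a square of $\mathcal D_{2k}$ and $\nu=(\nu_j)_{k<j\le2k}$ is a sequence of signs. For $\xi\in\mathbb R^{I_n}$ and $Q\in\mathcal D_j$ define

$$\Pi_Q\xi=\sum_{(\eta,\nu):\,\eta\in Q}\nu_j\,\xi_{\eta,\nu}\,\phi(A_Q\eta),$$

and let $w_Q(\xi)$ be the first component of $\Pi_Q\xi$. We use the $\ell_1$ norm and the Hilbert norm

$$\|\xi\|_H^2=\sum_Q\|\Pi_Q\xi\|^2+\sum_i\xi_i^2.$$

Let $E_n$ be $\mathbb R^{I_n}$ with the $\ell_1$ norm if $\theta=0$. If $\theta>0$, give it the real interpolation norm

$$\|\xi\|^2=\int_0^\infty t^{-2\theta}\mathsf K(t,\xi)^2\,\frac{dt}t,\qquad\mathsf K(t,\xi)^2=\inf_{\xi=\xi'+\xi''}\big(\|\xi'\|_1^2+t^2\|\xi''\|_H^2\big).$$

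For a matrix $S\ne0$ and $N=\||S|\|$, we have

$$\sum_a\mathsf K\big(t,(S\xi)_a\big)^2\le N^2\sum_b\mathsf K\big(t\|S\|/N,\xi_b\big)^2.$$

Integration shows that $E_n$ is $\theta$-curved with constant $1$. So is the reflexive space $E=(\bigoplus_nE_n)_{\ell_2}$.

Since $\mathsf K$ increases with $t$, for every $t>0$ each $\xi\in E_n$ has a decomposition

$$\xi=\xi'+\xi'',\qquad\|\xi'\|_1+t\|\xi''\|_H\lesssim t^\theta\|\xi\|.\tag{11}$$

The unit vectors $e_i$ satisfy $\|e_i\|_1=1$ and $\|e_i\|_H^2\le3k+1$. Hence

$$\|e_i\|\lesssim k^{\theta/2}.\tag{12}$$

For $0<\sigma\le1$ let $h_\sigma(w)=\min_{w'}\{\sigma|w'|+\frac12(w-w')^2\}$. This function is convex and $C^1$, and equals $w^2/2$ on $[-\sigma,\sigma]$. At each level, $\sum_Q|w_Q(\xi')|\le\|\xi'\|_1$ and $\sum_Qw_Q(\xi'')^2\le\|\xi''\|_H^2$. Using (11) with $t=1$ and with $t=1/\sigma$, we obtain

$$\sum_{Q\in\mathcal D_j}w_Q(\xi)^2\lesssim\|\xi\|^2,\qquad\sum_{Q\in\mathcal D_j}h_\sigma(w_Q(\xi))\lesssim\sigma^{1-\theta}(\|\xi\|+\|\xi\|^2).\tag{13}$$

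We regard each $w_Q$ as a functional on $E$.

*Step 2: the function.* For a level $j$ in block $n$ put

$$a_j=\frac1{n\sqrt k},\qquad b_j=2^{-j}a_j,\qquad\sigma_j=2^{-j/4}.$$

Then $\sum_ja_j^2<\infty$, while the sum of the $a_j$ over block $n$ is $\sqrt k/n$.

Choose a smooth $\chi$ supported in $(-1,2)^2$ and equal to $1$ on $[-\frac12,\frac32]^2$. Choose a smooth $\zeta$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. For a small $c\in(0,1)$ and $Q\in\mathcal D_j$ set

$$g_Q(\tau,w)=h_{\sigma_j}(w)+c\,b_j^2\,\chi(A_Q\tau)\,\zeta\Big(\frac w{\sigma_j}\Big)\Big[\sin\Big(\frac w{b_j}+2^{j+1}\pi\tau_1\Big)-\sin(2^{j+1}\pi\tau_1)\Big],$$

$$f(\tau,\xi)=\tfrac12|\tau|^2+\sum_{j\ge3}\ \sum_{Q\in\mathcal D_j}g_Q(\tau,w_Q(\xi)).$$

The second term of $g_Q$ vanishes unless $|w|<\sigma_j$ and $\tau$ lies in the open tripled square $3Q$. Each $\tau$ lies in at most nine such squares per level. By (13), the series converges uniformly on bounded sets.

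The Hessian form of that second term has absolute value $\lesssim c(dw^2+a_j^2|d\tau|^2)$. For small $c$, the $dw^2$ part is absorbed by $h_{\sigma_j}$, and all the $|d\tau|^2$ parts together are at most $|d\tau|^2$. This proves convexity and a).

*Step 3: Lipschitz approximation.* Suppose that a map as in b) exists, and take $n$ large. From now on $Q$ ranges over the squares of block $n$. Differentiation along $E_n$ gives

$$\xi^*(\tau)|_{E_n}=\sum_Qv_Q(\tau)w_Q,\qquad v_Q(\tau)=\partial_wg_Q\big(\tau,w_Q(\xi(\tau))\big).$$

For a family $v=(v_Q)$ put $\|v\|_\circ=\max_\eta\sum_{Q\ni\eta}|v_Q|$, where $\eta$ ranges over the centres from Step 1. Testing on the vectors $e_i$ and using (12), we get

$$\|v(\tau)-v(\tau')\|_\circ\lesssim k^{\theta/2}\|\xi^*(\tau)-\xi^*(\tau')\|.$$

A Lipschitz map from a subset of $\mathbb R^2$ into any Banach space extends to $\mathbb R^2$, with its constant multiplied by at most an absolute factor [10]. Apply this to the restrictions of $v$ and of the $E_n$-component of $\xi$ to a maximal $2^{-3k}$-separated subset of $B$. We obtain maps $\tilde\xi,\tilde v$ on $\mathbb R^2$ with

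$$\operatorname{Lip}\tilde\xi\lesssim k^\beta,\qquad\operatorname{Lip}\tilde v\lesssim k^{\beta+\theta/2}.\tag{14}$$

On $B$ they differ from the original maps by $O(k2^{-3k})$, which is $o(b_j)$ uniformly in the block.

Put $\tilde w_Q=w_Q\circ\tilde\xi$. For a function $g$ on $Q\in\mathcal D_j$, let $\bar g(\tau_2)$ be its mean over the horizontal section of $Q$ at height $\tau_2$, and set

$$\operatorname{osc}_Qg=2^j\int_Q|g-\bar g|.$$

*Step 4: the oscillations are large.* The function $t\mapsto\min\{1,|\cos(t+t_0)-u|\}$ has mean at least an absolute constant $c_1>0$ over a period, for all $t_0,u$. Call $Q\in\mathcal D_j$ *good* if $|Q\setminus B|\le c_1|Q|/2$ and $|w_Q(\xi(\tau))|\le\sigma_j/2$ on $Q\cap B$.

Few squares violate the second requirement. Indeed, take a $2^{-j/3}$-net of $B$ with $O(2^{2j/3})$ points. For large $j$, regularity shows that each violating square has $|w_Q(\xi(\tau'))|>\sigma_j/4$ at some net point $\tau'$. By (13), each net point accounts for $O(2^{j/2})$ squares. The total is $o(4^j)$. Together with the Lebesgue density theorem, this shows that the good squares of each large level cover an area of at least $|B|/2$.

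If $Q$ is good, then on $Q\cap B$

$$\tilde v_Q=\tilde w_Q+c\,b_j\cos(\tilde w_Q/b_j+2^{j+1}\pi\tau_1)+o(b_j).$$

Let $\bar v,\bar w$ be the horizontal means of $\tilde v_Q,\tilde w_Q$. It follows that, on $Q\cap B$,

$$\big|c\,b_j\cos(\bar w/b_j+2^{j+1}\pi\tau_1)-(\bar v-\bar w)\big|\le|\tilde v_Q-\bar v|+2|\tilde w_Q-\bar w|+o(b_j).$$

The integral of the left side over $Q\cap B$ is at least $cc_1b_j|Q|/2$. Summing over the good squares gives

$$\sum_Q\big(\operatorname{osc}_Q\tilde v_Q+\operatorname{osc}_Q\tilde w_Q\big)\gtrsim\frac{\sqrt k}n.\tag{15}$$

*Step 5: the oscillations are small.* The one-dimensional Poincaré inequality and (14) give

$$\sum_Q\operatorname{osc}_Q\tilde v_Q\le\sum_Q\int_Q|\partial_1\tilde v_Q|\le\int_{[0,1]^2}\|\partial_1\tilde v\|_\circ\lesssim k^{\beta+\theta/2}.\tag{16}$$

The estimate for $\tilde w_Q$ uses both parameters. Let $m$ be measurable and supported in $[0,1]^2$, with $|m|\le2$ and zero mean on every horizontal section. For $\eta\in[0,1]^2$ define

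$$\Psi(\tau)=\int_0^{\tau_1}m(t,\tau_2)\,dt,\qquad\psi_\eta(t)=\int_{\eta_2}^t\Psi(\eta_1,t')\,dt',$$

$$U^\eta(\tau)=\Big(\Psi(\tau)-\chi(\tau)\Psi(\eta_1,\tau_2)-\psi_\eta(\tau_2)\partial_2\chi(\tau),\ \ \psi_\eta(\tau_2)\partial_1\chi(\tau)\Big).$$

This field is supported in $(-1,2)^2$ and has three properties.

(i) For every Lipschitz $g$, we have $\int U^\eta\cdot\nabla g=-\int mg$. Indeed, $\Psi$ is supported in $[0,1]^2$, and $U^\eta-(\Psi,0)$ is the rotated gradient of the compactly supported Lipschitz function $\chi(\tau)\psi_\eta(\tau_2)$.

(ii) We have $|U^\eta(\tau)|\lesssim|\tau-\eta|$. On $[-\frac12,\frac32]^2$ the field equals $(\Psi(\tau)-\Psi(\eta_1,\tau_2),0)$. Elsewhere it is bounded and $|\tau-\eta|\ge\frac12$.

(iii) For fixed $\tau$, each component of $U^\eta(\tau)$ has the form $\langle u,\phi(\eta)\rangle$, with $u\in\mathcal H$ independent of $\eta$ and $\|u\|\lesssim1$. This follows from

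$$\Psi(\eta_1,\tau_2)=\int_0^{\eta_1}m(t,\tau_2)\,dt,\qquad\psi_\eta(\tau_2)=\int_0^{\eta_1}\Big(\int_0^{\tau_2}m(t,t')\,dt'\Big)dt-\int_{[0,\eta_1]\times[0,\eta_2]}m.$$

For each $Q$, take the sign of $\tilde w_Q-\bar w$, subtract its horizontal mean, and transfer the result to $[0,1]^2$ by $A_Q$. Use this as $m$, and put $U_Q^\eta(\tau)=U^{A_Q\eta}(A_Q\tau)$. For $i=(\eta,\nu)$ let

$$U_i=\sum_{k<j\le2k}\nu_j\,U^\eta_{Q_j(\eta)},$$

where $Q_j(\eta)\in\mathcal D_j$ contains $\eta$. By (i) and scaling,

$$\sum_Q\operatorname{osc}_Q\tilde w_Q=-\int_{(-1,2)^2}\sum_iU_i\cdot\nabla\tilde\xi_i.\tag{17}$$

By (ii), the $j$-th term of $U_i(\tau)$ is $O(2^j|\tau-\eta|)$, and it vanishes unless $2^j|\tau-\eta|\le3$. Summing the geometric series gives $|U_i(\tau)|\lesssim1$. By (iii), each component of $\sum_i\xi_iU_i(\tau)$ is a sum of at most $9k$ terms $\langle u_Q,\Pi_Q\xi\rangle$ with $\|u_Q\|\lesssim1$. Hence, for every $\xi\in E_n$,

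$$\Big|\sum_i\xi_iU_i(\tau)\Big|\lesssim\min\{\|\xi\|_1,\ \sqrt k\,\|\xi\|_H\}.$$

By (11) with $t=\sqrt k$, the left side is $\lesssim k^{\theta/2}\|\xi\|$. In view of (14), the expression (17) is $\lesssim k^{\beta+\theta/2}$.

Combining this with (15) and (16) yields $2^{n/2}/n\lesssim2^{n(\beta+\theta/2)}$ for all large $n$. This contradicts $\beta<(1-\theta)/2$. □

### 4.1. Nonlinear Scalarization

Following [4], a $K$-increasing function $s$ is called *$K$-strongly increasing* if $s(y)<s(y')$ whenever $y'-y\in K\setminus\{0\}$. Minimizers for convex scalarizations of this kind are the $S$-properly efficient solutions of $(P_v)$.

**Theorem 4.2.** *For every $\theta\in[0,1)$ there is a problem satisfying the hypotheses of Theorem 3.4, with $d=2$, reflexive $Y$ and $K$-strongly increasing scalarizations, which has no $\beta$-regular family of $\varepsilon$-certificates for any $\varepsilon>0$ and $0\le\beta<(1-\theta)/2$.*

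*Proof.* Take $E$ and $f$ from Theorem 4.1, and put

$$Y=E\times\mathbb R,\qquad K=\{0\}\times\mathbb R_+,\qquad s_\tau(\xi,r)=r+f(\tau,\xi).$$

These functions have the form (9) and are $K$-strongly increasing. Let $X=M=Z=\mathbb R$, $C=\mathbb R_+$, $G=0$, $F(x)=(0,x^2)$ and $a(\tau)=0$. The relation $y^*\in\partial s_\tau(y)$ in a $\beta$-regular family of certificates would contradict Theorem 4.1 b). □

### 4.2. Linear Scalarization

The obstruction can also be placed in the constraint cone.

**Theorem 4.3.** *For every $\theta\in[0,1)$ there is a problem $(P_v)$ with the following properties.*

*a) $X=M=Y=\mathbb R^3$, $K=\mathbb R^3_+$, $F$ is linear and $G$ is affine. The space $Z$ is reflexive and $\theta$-curved, and Slater's condition holds.*

*b) For an affine family of weights $\lambda:[0,1]^2\to\operatorname{int}\mathbb R^3_+$, the linearly scalarized problems have the unique solutions $a(\tau)=(\tau,\frac12|\tau|^2)$.*

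*c) For all sufficiently small $\varepsilon>0$, these solutions have no Lipschitz family of $\varepsilon$-certificates.*

*Proof.* Let $Z=\mathbb R^2\times E\times\mathbb R\times\mathbb R$ and

$$P=\{(u,\xi,r):f(u,\xi)\le r,\ \|\xi\|\le1\},\qquad-C=\operatorname{cl}\big(\mathbb R_+(P\times\{1\})\big).$$

For $(u,r)\in\mathbb R^2\times\mathbb R$ put $G(u,r)=(u,0,r,1)$. The feasible set is $\{r\ge\frac12|u|^2\}$, and $G(0,1)\in-\operatorname{int}C$ by the continuity of $f$.

Let $v_1,v_2,v_3$ be the vertices of a triangle containing $[0,1]^2$ in its interior. Put $F_i(u,r)=r-\langle v_i,u\rangle$, and let $\lambda(\tau)$ be the barycentric coordinates of $\tau$. Then $\langle\lambda(\tau),F(u,r)\rangle=r-\langle\tau,u\rangle$. This proves a) and b).

Suppose that a Lipschitz family of $\varepsilon$-certificates exists, with $\varepsilon$ small. By (8), we can write $z=t(\varphi,\xi,r,1)$, where $t$ is close to $1$, $\|\xi\|<1$ and $|\varphi(\tau)-\tau|\le\frac14$. Approximate stationarity shows that the $r$-component of $z^*$ is $-\mu$, with $\mu$ close to $1$. Let $\xi^*$ be the $E^*$-component of $z^*/\mu$. The maps $\varphi,\xi,\xi^*$ are Lipschitz.

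Since $z^*\in C^+$ and $\langle z^*,z\rangle=0$, the point $(\varphi,\xi,r,1)$ maximizes $z^*$ over $P\times\{1\}$. Hence

$$\xi^*(\tau)\in\partial f(\varphi(\tau),\cdot)(\xi(\tau)).$$

By Brouwer's theorem, the image of $\varphi$ contains $[\frac14,\frac34]^2$. Up to a null set, the image of a planar Lipschitz map is covered by the images of countably many compact sets on which the map is bi-Lipschitz [7, 3.2.2 and 3.2.3]. So $\varphi$ has a Lipschitz right inverse on some compact set $B\subseteq[\frac14,\frac34]^2$ of positive area. Composing $(\xi,\xi^*)$ with this inverse contradicts Theorem 4.1 b) with $\beta=0$. □

**Remark 2.** The failure in Theorem 4.3 is caused by exact complementarity. If (8) only required $|\langle z^*,z\rangle|\le\varepsilon$, there would be $C^\infty$ certificates. One could take $x=a$, $y=F(a)$, $z=G(a)$, and combine finitely many ordinary Lagrange multipliers by a smooth partition of unity.

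**Remark 3.** Theorems 3.4 and 4.2 determine the critical exponent for the class of $\theta$-curved spaces and the scalarizations (9). They do not decide whether the endpoint $\beta=(1-\theta)/2$ is attainable. We also leave open whether the exponent is smaller for $L_p$ itself, or for linear scalarizations in a given class of spaces.

## REFERENCES

[1] K. Ball, *Markov chains, Riesz transforms and Lipschitz maps*, Geometric and Functional Analysis, **2** (1992), 137–172.

[2] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin, *Disorder, entropy and harmonic functions*, Annals of Probability, **43** (2015), 2332–2373.

[3] E. Börgens, C. Kanzow, P. Mehlitz, G. Wachsmuth, *New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions*, arXiv:1912.06531.

[4] R.I. Boţ, A. Grad, G. Wanka, *Sequential characterization of solutions in convex composite programming and applications to vector optimization*, Journal of Industrial and Management Optimization, **4** (2008), 767–782.

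[5] A. Brøndsted, R.T. Rockafellar, *On the subdifferentiability of convex functions*, Proceedings of the American Mathematical Society, **16** (1965), 605–611.

[6] C.A. De Bernardi, *Higher connectedness properties of support points and functionals of convex sets*, Canadian Journal of Mathematics, **65** (2013), 1236–1254.

[7] H. Federer, "Geometric Measure Theory," Springer, New York, 1969.

[8] C. Gartland, M. Ostrovskii, *Lower estimates for $L_1$-distortion of transportation cost spaces*, arXiv:2602.14852.

[9] O. Gurel-Gurevich, A. Nachmias, S. Sachdeva, *A tight bound on localization of electrical flows*, preprint, 2026.

[10] W.B. Johnson, J. Lindenstrauss, G. Schechtman, *Extensions of Lipschitz maps into Banach spaces*, Israel Journal of Mathematics, **54** (1986), 129–138.

[11] S.V. Kislyakov, *Sobolev imbedding operators and the nonisomorphism of certain Banach spaces*, Functional Analysis and its Applications, **9** (1975), 290–294.

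[12] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Mathematical Journal, **29** (1962), 341–346.

[13] A. Naor, G. Schechtman, *Planar earthmover is not in $L_1$*, SIAM Journal on Computing, **37** (2007), 804–826.

[14] G. Pisier, *Complex interpolation between Hilbert, Banach and operator spaces*, Memoirs of the American Mathematical Society, **207** (2010), no. 978.

[15] R.T. Rockafellar, *On the maximal monotonicity of subdifferential mappings*, Pacific Journal of Mathematics, **33** (1970), 209–216.

[16] S. Simons, *Quasidense monotone multifunctions*, Set-Valued and Variational Analysis, **26** (2018), 5–26.

[17] L. Thibault, *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM Journal on Control and Optimization, **35** (1997), 1434–1444.

[18] L. Veselý, *A parametric smooth variational principle and support properties of convex sets and functions*, Journal of Mathematical Analysis and Applications, **350** (2009), 550–561.
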